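# Self-Selection with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression from the log of a decision maker who sees $k$ noisy linear outcomes and records only the largest, together with its index. Algorithms that run in time polynomial in $k$ have so far required Gaussian noise. We allow the noise vector to have any unknown distribution, with arbitrary dependence and no moment assumptions. For Gaussian covariates in $\mathbb R^d$, a closed-form estimator recovers the slopes to error $\epsilon$ from $O(d\sigma^4/(\alpha\gamma\epsilon)^2)$ records. Here $\sigma$ is the scale of the data, $\alpha$ is the smallest selection probability, and $\gamma$ measures the affine independence of the slopes. We prove that the joint dependence on $\sigma,\alpha,\gamma,\epsilon$ cannot be improved. We also show that affine independence is the exact boundary of polynomial learnability: every affinely dependent family of slopes, not all equal, needs $\exp(\Omega(\sigma^2))$ records. The estimator extends to smooth covariate distributions whose score can be learned.

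## 1 Introduction

We study linear regression under self-selection. Each of $k$ arms has an outcome that is linear in an observed context, plus a noise term that is hidden from the learner. An expert sees all the outcomes and picks the best arm. The log retains the context, the chosen arm and its outcome, and the learner must estimate the slope of every arm. Regressing each arm on its own records is biased, since an arm is recorded only when its noise is favorable.

As an example, consider a physician who chooses among treatments using both a medical chart and an examination that is never written down. The examination reveals something about every treatment at once. A frail patient responds poorly to all aggressive options, and a rare condition can make one option far better than the rest. The hidden terms are therefore dependent, skewed and possibly heavy-tailed. Their distribution is also hard to model, because no two outcomes are ever recorded for the same patient.

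The model goes back to Roy [11]. Cherapanamjeri, Daskalakis, Ilyas and Zampetakis [2] gave the first efficient algorithm for it, assuming independent Gaussian noise of known variance. They asked whether algorithms can handle more complex correlations between the noise terms [2, Section 1.3]. We answer this question for logs that record the maximizing index, and we place no restriction on the noise distribution.

The key intuition is that an optimal expert switches arms only when two outcomes are tied. A switch therefore causes no jump in the logged outcome, and this gives linear equations for the slopes in which the noise distribution does not appear. Switches do affect the coefficient matrix of these equations. However, they always move toward the arm that is improving, so their contribution is positive semidefinite and cannot make the system singular. Our contributions are as follows.

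**Contribution 1: A Rank Bound for Every Noise Distribution.** We derive a linear system for the slopes whose coefficients are moments of the log. Theorem 2 bounds its smallest singular value uniformly over the noise.

**Contribution 2: An Efficient Estimator.** The Windowed Instrumental Stein Estimator (WISE) solves the empirical version of this system. For Gaussian covariates, it needs $n=O(d\sigma^4/(\alpha\gamma\epsilon)^2)$ records and $O(ndk)$ operations (Theorem 3). For other covariates, it only needs an $L^2$ approximation of the score (Theorem 4).

**Contribution 3: Matching Limits.** Theorem 6 gives an exponential lower bound at *every* affinely dependent family of slopes that are not all equal. Theorem 7 shows that the factor $\sigma^4/(\alpha\gamma\epsilon)^2$ is necessary, already with three arms. Both results hold for centered noise with exponential tails.

**Contribution 4: Learning from a Privileged Expert.** For centered noise, the log alone yields a near-optimal policy for an agent who sees only the context (Proposition 8).

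### 1.1 Related Work

The closest algorithmic work is the known-index result of [2]. It permits non-Gaussian covariates and more general selection rules, but relies on the likelihood of spherical Gaussian noise. Later work treats the variant in which the index is hidden. Gaitonde and Mossel [4] allow correlated, centered subgaussian noise under a separation condition on the slopes. Their running time is exponential in $k$, and the exponent in their sample bound grows with the ratio of scale to separation. For Gaussian noise, Kalavasis, Mehrotra and Zhou [8] improved the running time, and Zhou [15] made it polynomial. To our knowledge, no algorithm polynomial in $k$ was known for an unknown noise distribution, with or without the index.

In econometrics, the problem is studied as the Roy or competing risks model. Without covariates, the nonparametric model is not identified [13]. Heckman and Honoré [5, 6] restore identification using covariates with large support. Lee and Lewbel [9] use derivatives of the observed distribution instead, and prove identification under a rank condition. D'Haultfœuille and Maurel [3] use a related derivative identity with two sectors. Our Lemma 1 is an integrated form of this kind of identity. The new step is Theorem 2, which proves a quantitative rank condition for all noise distributions.

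Several of our tools are classical. Estimating average derivatives through the score is due to Stoker [12], and score matching is due to Hyvärinen [7]. Smoothing the maximum before applying Stein's identity is used in [2] to find the span of the slopes. Sign conditions on mixed derivatives characterize random utility models [10], and local versions of them are studied in [1]. Our Lemma 5 is a quantitative local result that prescribes both the choice and the outcome.

## 2 Self-Selection with Arbitrary Noise

There are $k\ge2$ arms, with unknown slopes $w_1,\dots,w_k\in\mathbb R^d$ forming the rows of $W$. The context $x\in\mathbb R^d$ and the noise $\eta\in\mathbb R^k$ are independent of each other. The log contains $n$ independent copies of $(x,I,Y)$, where
$$Y=\max_{j\in[k]}\,(w_j^\top x+\eta_j)$$
and $I$ is an index attaining the maximum. The distribution of $\eta$ is arbitrary and unknown. In particular, it absorbs any intercepts.

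We assume that $x$ has a continuously differentiable density $\rho$ whose score $s=-\nabla\log\rho$ satisfies $\mathbb E\|s(x)\|^2<\infty$. We set $s=0$ where $\rho=0$. The main case is $x\sim\mathcal N(0,I_d)$, where $s(x)=x$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Scale and Coverage).** For every arm $j$,
$$\|w_j\|\le\sigma,\qquad \mathbb P(I=j)\ge\alpha,\qquad \mathbb P(|Y|\le\sigma\mid I=j)\ge 3/4 .$$

Any instance in which every arm is chosen with positive probability satisfies this for some $\alpha>0$ and $\sigma<\infty$. For example, suppose that $x$ is Gaussian, $\|w_j\|\le1$, and each $\eta_j$ is centered and $1$-subgaussian. A union bound then allows $\sigma=O(\sqrt{\log(k/\alpha)})$.

**Definition 1.** The *affine margin* of $W$ is
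$$\gamma(W)=\min\{\|W^\top v\|:\ \mathbf 1^\top v=0,\ \|v\|=1\}.$$
It is positive exactly when the slopes are affinely independent.

## 3 A Rank Bound for Every Noise Distribution

In this section we divide the outcomes and slopes by $\sigma$, so that $\sigma=1$. Define the window
$$\phi(y)=\big(2+2\sin(y/2)\big)\,\mathbb 1\{-\pi\le y\le3\pi\},\qquad \Psi(y)=\int_{-\infty}^y\phi(t)\,dt .$$
The function $\phi$ is continuously differentiable, and
$$0\le\phi\le4,\qquad 0\le\Psi\le8\pi,\qquad |\phi'|\le1,\qquad \phi'\ge7/8\ \text{ on }[-1,1].\tag{1}$$

An *instrument* is a continuously differentiable map $h:\mathbb R^d\to\mathbb R^d$ such that $h(x)$ and $\nabla h(x)=(\partial_ih_j(x))_{ij}$ are square integrable. Given an instrument, each record defines two matrices:
$$
\begin{aligned}
A_h&=e_I\,\big(\phi(Y)h(x)^\top,\ \phi'(Y)\big)&&\in\mathbb R^{k\times(d+1)},\\
B_h&=\big(\Psi(Y)\,[h(x)h(x)^\top-\nabla h(x)],\ \ \phi(Y)h(x)\big)&&\in\mathbb R^{d\times(d+1)}.
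\end{aligned}\tag{2}
$$
The first formula also defines $A_s$, since it involves no derivative of the score.

**Lemma 1.** For every $W$, every noise distribution and every instrument $h$,
$$\mathbb EB_h-W^\top\mathbb EA_h=\mathbb E\Big[(h(x)-s(x))\,\big(\Psi(Y)h(x)^\top,\ \phi(Y)\big)\Big].$$

When $h$ is the score, the right side vanishes and $W$ solves an observable linear system. The next result shows that this system is well conditioned.

**Theorem 2.** Suppose that Assumption 1 holds with $\sigma=1$ and that $\gamma(W)\ge\gamma>0$. Then
$$\|(\mathbb EA_s)^\top v\|\ge\frac{\alpha\gamma}{9}\,\|v\|\qquad\text{for all }v\in\mathbb R^k .$$

**Corollary 2.1.** Suppose that the slopes are affinely independent and that every arm is chosen with positive probability. Then any instance with the same distribution of $(x,I,Y)$ has the same slopes.

The proofs are in Appendix A.

## 4 The Windowed Instrumental Stein Estimator

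WISE replaces the expectations above by averages over the log.

> **Algorithm 1: Windowed Instrumental Stein Estimator (WISE)**
>
> 1. **Inputs:** The log, the scale $\sigma$, and an instrument $h$. For standard Gaussian covariates, take $h(x)=x$.
> 2. Divide every logged outcome by $\sigma$.
> 3. Let $\widehat A$ and $\widehat B$ be the averages of the matrices (2) over the log.
> 4. Return $\widehat W=\sigma\,(\widehat B\widehat A^{+})^\top$, where $\widehat A^+$ is the pseudoinverse.

### 4.1 Key Ideas

**1. Switching contributes a positive term.** After the maximum is smoothed, the coefficient matrix factors as $(D+L)\,[W,\mathbf 1]$. The matrix $D$ tends to a diagonal matrix and describes how the outcome moves while the expert keeps the same arm. The matrix $L$ describes switches and depends on the noise in an unknown way. It is positive semidefinite whenever $\phi\ge0$, so we never have to estimate it.

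**2. A window replaces moment assumptions.** The diagonal entries of the limiting $D$ are $\mathbb E[\phi'(Y)\mathbb 1\{I=j\}]$. They are positive because $\phi$ increases over the bulk of the outcomes of each arm. Beyond that range $\phi$ may return to zero, which keeps every function of $Y$ in (2) bounded.

### 4.2 Sample Complexity of WISE

**Theorem 3.** Let $x\sim\mathcal N(0,I_d)$. Suppose that Assumption 1 holds and that $\gamma(W)\ge\gamma>0$. Let $0<\epsilon\le\sigma$ and $\delta\in(0,1)$. If
$$n\ge C\,\frac{\sigma^4\,(d+\log(1/\delta))}{\alpha^2\gamma^2\epsilon^2},$$
then $\|\widehat W-W\|\le\epsilon$ with probability at least $1-\delta$. In particular, $\|\widehat w_j-w_j\|\le\epsilon$ for all $j$. The estimate can be computed in $O(ndk)$ operations.

*Proof Sketch.* With $\sigma=1$, the transposed error is $(\widehat B-W^\top\widehat A)\widehat A^+$. The first factor has mean zero by Lemma 1 and concentrates at rate $\sqrt{d/n}$. The second has norm $O(1/(\alpha\gamma))$ by Theorem 2. ∎

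The same argument tolerates an error in the score.

**Theorem 4.** Let $x$ be as in Section 2, and keep the other hypotheses on $W,\epsilon,\delta$ from Theorem 3. Let $h$ be an instrument chosen independently of the log, with $\mathbb E\|h\|^4+\mathbb E\|\nabla h\|_F^2\le\Lambda^4$ for some $\Lambda\ge1$. If
$$\big(\mathbb E\|h-s\|^2\big)^{1/2}\le\frac{c\,\alpha\gamma\epsilon}{\Lambda\sigma^2}\qquad\text{and}\qquad n\ge\frac{C\Lambda^4\sigma^4}{\alpha^2\gamma^2\epsilon^2\delta},$$
then $\|\widehat W-W\|\le\epsilon$ with probability at least $1-\delta$.

**Corollary 4.1 (Unknown covariate distribution).** Fix an integer $m$. Let $\rho\propto e^{-P}$ for an unknown polynomial $P$ of degree at most $m$ whose coefficient vector has norm at most $\Gamma$, and let $\mathbb E\|x\|^{4m}\le\Gamma$. Under Assumption 1 and $\gamma(W)\ge\gamma>0$, error $\epsilon\le\sigma$ is achievable with probability $1-\delta$ using time and records polynomial in $d,\Gamma,1/\alpha,\sigma/\gamma,\sigma/\epsilon$ and $1/\delta$.

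Full proofs are given in Appendix B.

### 4.3 Comparisons and Discussions

**WISE vs. existing algorithms:** The guarantees differ as follows.

| Work | Index | Noise | Time as a function of $k$ |
|---|---|---|---|
| [2], known index | Recorded | Independent Gaussian | Polynomial |
| [4] | Hidden | Centered subgaussian, dependent | Exponential |
| [8] | Hidden | Independent Gaussian | Exponential |
| [15] | Hidden | Gaussian | Polynomial |
| WISE | Recorded | Arbitrary | Polynomial |

**Conditions on covariates and slopes:** The known-index algorithm of [2] needs neither a smooth covariate density nor affine independence. With arbitrary noise, neither condition can be dropped. For the first, let $x$ be uniform on $\{-1,1\}$. The slopes $(1,-1)$ with $\eta=(0,0)$ and the slopes $(2,-2)$ with $\eta=(-1,-1)$ then give identical logs. The second condition is the subject of the next section.

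## 5 Limits of Learning under Arbitrary Noise

To prove lower bounds, we first write down the desired distribution of the log and then construct noise that produces it. Let $K(t)=1/(1+e^{-t})$ and $\kappa=K'$. The ratio $K^{(m)}/\kappa$ is a polynomial in $K$, so $C_m=\sup|K^{(m)}/\kappa|$ is finite. In particular, $C_2=C_3=1$. For $J\subseteq[k]$, we write $\partial_J=\prod_{j\in J}\partial_j$.

**Lemma 5 (Local realization).** Let $0<r\le1/2$ and $T=\{u\in\mathbb R^k:\max_ju_j-\min_ju_j<r\}$. Let $g$ be a polynomial with $g(0)=0$ and $g(u+t\mathbf 1)=g(u)+t$ for all $u,t$. Suppose that there are positive numbers $\lambda_J$ such that, for every nonempty $J\subseteq[k]$:

- **(a)** $\lambda_J/2\le\partial_Jg\le2\lambda_J$ on $T$.
- **(b)** $\sum_{\mathcal P}C_{|\mathcal P|}\prod_{S\in\mathcal P}(2\lambda_S)\le\lambda_J/4$, where $\mathcal P$ ranges over the partitions of $J$ into at least two blocks.
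- **(c)** $160\,r\sum_{J'\supsetneq J}\lambda_{J'}\le\lambda_J$.

Then there is a centered random vector $\eta$ with exponential tails and the following property. For every $v\in T$, the index and the value of $\max_j(v_j+\eta_j)$ are independent. The index has probability vector $\nabla g(-v)$, and the value is distributed as $1-g(-v)+Z$, where $Z$ has density $\kappa$.

### 5.1 Key Ideas

**1. A direction that the log cannot see.** Suppose that the vector of choice probabilities is orthogonal to a fixed vector $a$ at every context. Adding multiples of $a$ to the columns of $W$ then leaves the average slope of the chosen arm unchanged. An affine dependence lets us arrange this on a ball of contexts whose radius is proportional to $\sigma$.

**2. Higher derivatives can be chosen freely.** Lemma 5 requires large positive mixed derivatives. From order three onward, we can supply them with polynomials that are constant along both $a$ and $\mathbf 1$. The geometry of the slopes therefore constrains only the quadratic part of $g$.

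### 5.2 Lower Bounds

**Theorem 6.** Let the rows of $W$ be affinely dependent and not all equal. There are $W'\ne W$ and $c_W,\sigma_0>0$, depending only on $W$, such that for every $\sigma\ge\sigma_0$ one can choose centered noise distributions for $W$ and $W'$ with the following properties.

1. The two conditional distributions of $(I,Y)$ given $x$ coincide whenever $\|x\|\le c_W\sigma$.
2. For $x\sim\mathcal N(0,I_d)$, both instances satisfy Assumption 1 with scale $\sigma$ and $\alpha=1/(4k)$. Any estimator whose error is below $\|W-W'\|/2$ with probability at least $2/3$ on both instances needs
$$n\ge\tfrac13\exp(c_W^2\sigma^2/8).$$

**Theorem 7.** Let $k=3$, $d=2$ and $x\sim\mathcal N(0,I_2)$. Suppose that
$$\alpha\le\frac1{32},\qquad 3\epsilon\le\gamma\le\frac\sigma3,\qquad \sigma^2\ge C\gamma^2\log\frac{\sigma}{\alpha\epsilon}.$$
Consider the instances with centered noise that satisfy Assumption 1 and $\gamma(W)\ge\gamma$. Any estimator that achieves $\|\widehat W-W\|\le\epsilon$ with probability at least $2/3$ on all of them needs
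$$n\ge c\,\frac{\sigma^4}{\alpha^2\gamma^2\epsilon^2}.$$

*Proof Sketch.* For Theorem 6, we shear both $W$ and $g$ along $a$. This preserves the log on a ball of contexts. For Theorem 7, we stretch the difference between two rarely chosen arms and adjust $g$ to preserve the choice probabilities. The outcome then moves by an amount of order $\alpha\gamma\epsilon/\sigma$, against noise of order $\sigma$. ∎

Full proofs are given in Appendix C.

### 5.3 Comparisons and Discussions

**A dichotomy:** Fix slopes that are not all equal, and let the noise scale grow. With Gaussian covariates, $O(\sigma^4)$ records suffice if the slopes are affinely independent, and $\exp(\Omega(\sigma^2))$ are necessary otherwise. With smooth covariates of bounded support, Corollary 2.1 and Theorem 6 give the same dichotomy for identifiability itself.

**The price of selection:** If arms were assigned at random, the usual regression rate in fixed dimension would be $\sigma^2/(\alpha\epsilon^2)$. In the regime of Theorem 7, self-selection with unknown noise costs a further factor of order $\sigma^2/(\alpha\gamma^2)$. Our lower bound has fixed dimension, and we do not claim that this factor must multiply $d$.

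## 6 A Use Case: Learning from a Privileged Expert

Suppose that an agent must replace the expert but observes only $x$. If the noise is centered, the best policy for this agent is $j^*(x)=\arg\max_jw_j^\top x$.

Imitating the expert does not recover this policy. Take $d=1$ and slopes $(1,0)$. Let $\eta_2=0$, and let $\eta_1$ equal $1$ with probability $2/3$ and $-2$ otherwise. For every $x\in(-1,0)$, the expert chooses arm 1 with probability $2/3$, although arm 2 has the larger mean. Acting on the estimated slopes avoids this error.

**Proposition 8.** In the setting of Theorem 3 with centered noise, let $\widehat j(x)=\arg\max_j\widehat w_j^\top x$. With probability at least $1-\delta$ over the log, the expected outcome of $\widehat j$ on a fresh context is within $2\epsilon\sqrt{2\log k}$ of that of $j^*$.

*Proof.* By the definition of $\widehat j$,
$$(w_{j^*}-w_{\widehat j})^\top x\le\max_j(w_j-\widehat w_j)^\top x+\max_j(\widehat w_j-w_j)^\top x .$$
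On the event of Theorem 3, each term is a maximum of $k$ centered Gaussians with variance at most $\epsilon^2$. Its expectation is therefore at most $\epsilon\sqrt{2\log k}$. ∎

## 7 Conclusion

We showed that known-index regression under maximum selection can be solved efficiently without a model for the noise. Affine independence of the slopes determines when this is possible, and WISE attains the optimal worst-case dependence on scale, coverage, margin and accuracy.

Two questions remain open. The first is whether a polynomial-time algorithm exists for smooth covariates whose score is hard to learn. The second concerns other selection rules, such as the median, for which the contribution of switches need not be positive semidefinite.

## References

[1] A. Börsch-Supan. On the compatibility of nested logit models with utility maximization. *Journal of Econometrics*, 1990.

[2] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas and M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. *STOC*, 2023. arXiv:2205.03246.

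[3] X. D'Haultfœuille and A. Maurel. Inference on an extended Roy model, with an application to schooling decisions in France. *Journal of Econometrics*, 2013.

[4] J. Gaitonde and E. Mossel. Sample-efficient linear regression with self-selection bias. arXiv:2402.14229, 2024.

[5] J. Heckman and B. Honoré. The identifiability of the competing risks model. *Biometrika*, 1989.

[6] J. Heckman and B. Honoré. The empirical content of the Roy model. *Econometrica*, 1990.

[7] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[8] A. Kalavasis, A. Mehrotra and F. Zhou. Can SGD select good fishermen? Local convergence under self-selection biases. arXiv:2504.07133, 2025.

[9] S. Lee and A. Lewbel. Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory*, 2013.

[10] D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.

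[11] A. D. Roy. Some thoughts on the distribution of earnings. *Oxford Economic Papers*, 1951.

[12] T. Stoker. Consistent estimation of scaled coefficients. *Econometrica*, 1986.

[13] A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *PNAS*, 1975.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228, 2026.

## Appendix A: The Linear System and Its Rank

Let $f$ be locally Lipschitz with $\mathbb E[|f|(1+\|s\|)+\|\nabla f\|]<\infty$. Then $f\rho$ and its weak gradient are integrable, so the gradient integrates to zero. This gives Stein's identity
$$\mathbb E[f(x)s(x)]=\mathbb E[\nabla f(x)].\tag{3}$$
Since $x$ and $\eta$ are independent, we may apply (3) with $\eta$ fixed and then average over $\eta$.

**Proof of Lemma 1.** For fixed $\eta$, the map $x\mapsto Y$ is Lipschitz. Its gradient is $w_I=W^\top e_I$ almost everywhere, because arms with different slopes tie only on a hyperplane. Apply (3) to $f=\Psi(Y)h_j(x)$ for each $j$, and to $f=\phi(Y)$. The integrability conditions follow from (1) and the Cauchy–Schwarz inequality. We obtain
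$$\mathbb E[\Psi(Y)(sh^\top-\nabla h)]=W^\top\mathbb E[\phi(Y)e_Ih^\top],\qquad \mathbb E[\phi(Y)s]=W^\top\mathbb E[\phi'(Y)e_I].$$
The right sides are the two blocks of $W^\top\mathbb EA_h$. Subtracting the left sides from the blocks of $\mathbb EB_h$ proves the lemma. ∎

**Proof of Theorem 2.** We first bound the matrix $[W,\mathbf 1]$. Testing Definition 1 on $(e_1-e_2)/\sqrt2$ shows that $\gamma\le\sqrt2$. For $v\in\mathbb R^k$, put $t=\mathbf 1^\top v$. The vector $v-te_1$ is orthogonal to $\mathbf 1$, so
$$\gamma\|v\|\le\|W^\top(v-te_1)\|+\gamma|t|\le\|W^\top v\|+(1+\sqrt2)|t|\le3\,\|[W,\mathbf 1]^\top v\|.\tag{4}$$

Next we smooth the maximum. For $z=Wx+\eta$ and $\beta>0$, let
$$Y_\beta=\frac1\beta\log\sum_je^{\beta z_j},\qquad p_j=e^{\beta(z_j-Y_\beta)}.$$
The vector $p$ is a probability vector, and $\nabla_xY_\beta=W^\top p$. The Jacobian of $p$ in $x$ is $\beta(\operatorname{diag}(p)-pp^\top)W$. Define
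$$D_\beta=\mathbb E[\phi'(Y_\beta)\,pp^\top],\qquad L_\beta=\beta\,\mathbb E\big[\phi(Y_\beta)(\operatorname{diag}(p)-pp^\top)\big].$$
The matrix $\operatorname{diag}(p)-pp^\top$ is a covariance matrix that annihilates $\mathbf 1$. Since $\phi\ge0$, we have $L_\beta\succeq0$ and $L_\beta\mathbf 1=0$.

Applying (3) to each $\phi(Y_\beta)p_j$ gives $\mathbb E[\phi(Y_\beta)\,p\,s^\top]=(D_\beta+L_\beta)W$. Also, $\mathbb E[\phi'(Y_\beta)p]=D_\beta\mathbf 1=(D_\beta+L_\beta)\mathbf 1$. Hence
$$M_\beta:=\mathbb E\big[p\,(\phi(Y_\beta)s^\top,\ \phi'(Y_\beta))\big]=(D_\beta+L_\beta)\,[W,\mathbf 1].$$
By (4) and $L_\beta\succeq0$,
$$\|M_\beta^\top v\|\ge\frac\gamma3\,\|(D_\beta+L_\beta)v\|\ge\frac\gamma3\,\lambda_{\min}(D_\beta)\,\|v\|.\tag{5}$$

The slopes are distinct and $x$ has a density, so ties have probability zero. As $\beta\to\infty$, we therefore have $Y_\beta\to Y$ and $p\to e_I$ almost surely. By dominated convergence, $M_\beta\to\mathbb EA_s$, and $D_\beta$ tends to the diagonal matrix with entries
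$$\mathbb E[\phi'(Y)\mathbb 1\{I=j\}]\ge\mathbb P(I=j)\Big(\frac34\cdot\frac78-\frac14\Big)\ge\frac\alpha3 .$$
Here we used (1) and Assumption 1. Taking the limit in (5) proves the theorem. ∎

**Proof of Corollary 2.1.** Choose $\sigma$ and $\alpha$ so that the given instance satisfies Assumption 1, and rescale both instances by $\sigma$. Smooth compactly supported maps are dense in $L^2(\rho)$, and
$$\|\mathbb EA_h-\mathbb EA_s\|\le4\,(\mathbb E\|h-s\|^2)^{1/2}.\tag{6}$$
By Theorem 2, some instrument $h$ therefore makes $\mathbb EA_h$ have full row rank. Lemma 1 holds for both instances, and every term in it other than $W$ is determined by the distribution of $(x,I,Y)$. Thus the two slope matrices are equal. ∎

## Appendix B: Analysis of WISE

We rescale so that $\sigma=1$, which replaces $\gamma$ and $\epsilon$ by $\gamma/\sigma$ and $\epsilon/\sigma\le1$. Put $\Delta=\alpha\gamma\epsilon/18$. Let $R_h=B_h-W^\top A_h$, with empirical average $\widehat R$.

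**Lemma 9.** If $\|\widehat A-\mathbb EA_s\|\le\Delta$ and $\|\widehat R\|\le\Delta$, then $\|\widehat W-W\|\le\epsilon$.

*Proof.* By Theorem 2, the $k$-th singular value of $\widehat A$ is at least $\alpha\gamma/9-\Delta\ge\alpha\gamma/18$. Thus $\widehat A\widehat A^+=I_k$ and $\|\widehat A^+\|\le18/(\alpha\gamma)$. The claim follows from $\widehat W^\top-W^\top=\widehat R\widehat A^+$. ∎

**Proof of Theorem 3.** We use two standard facts [14, Chapters 2 and 4].

- *Bernstein's inequality.* If $\mathbb Ee^{|X|/C}\le2$, the average of $n$ independent copies of $X$ deviates from its mean by more than $t\le1$ with probability at most $2e^{-cnt^2}$.
- *Nets.* The unit sphere in $\mathbb R^m$ has a $1/4$-net of size at most $9^m$. The norm of a matrix $M$ is at most twice the maximum of $|u^\top Mv|$ over such nets.

Here $h=s$, so $\mathbb ER_h=0$ by Lemma 1. Let $u$ and $v$ be unit vectors of the appropriate dimensions, and let $\bar v$ consist of the first $d$ coordinates of $v$. By (1) and $\|w_I\|\le1$,
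$$|u^\top A_hv|\le4(1+|x^\top\bar v|),\qquad |u^\top R_hv|\le C(1+|x^\top u|)(1+|x^\top\bar v|).$$
Since $x$ is Gaussian, both variables meet the condition of Bernstein's inequality with a universal constant.

Affine independence implies $k\le d+1$. A union bound shows that the conditions of Lemma 9 fail with probability at most $4\cdot9^{2d+2}e^{-cn\Delta^2}$. This is at most $\delta$ for the stated $n$.

Forming $\widehat A$ takes $O(nd)$ operations, and computing $\widehat A^+$ takes $O(dk^2)$. Each $B_h$ is a rank-one matrix plus a multiple of $[I_d,0]$, so $B_h\widehat A^+$ takes $O(dk)$ operations. The total is $O(ndk)$. ∎

**Proof of Theorem 4.** Let $\xi^2=\mathbb E\|h-s\|^2$. By (6), Lemma 1 and the Cauchy–Schwarz inequality,
$$\|\mathbb EA_h-\mathbb EA_s\|\le4\xi,\qquad \|\mathbb ER_h\|\le C\Lambda\xi .$$
Both are at most $\Delta/2$ under the hypothesis on $\xi$.

By (1), we also have $\mathbb E\|A_h\|_F^2+\mathbb E\|R_h\|_F^2\le C\Lambda^4$. Chebyshev's inequality then places $\widehat A$ and $\widehat R$ within $\Delta/2$ of their means, except with probability $C\Lambda^4/(n\Delta^2)\le\delta$. Lemma 9 completes the proof. ∎

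**Proof of Corollary 4.1.** Let $P_\theta$ be the polynomial with coefficient vector $\theta$, and put $h_\theta=\nabla P_\theta$. By (3),
$$\mathbb E\big[\|h_\theta\|^2-2\operatorname{div}h_\theta\big]=\mathbb E\|h_\theta-s\|^2-\mathbb E\|s\|^2 .$$
The left side is quadratic in $\theta$, and its coefficients are linear combinations of moments of $x$ of degree at most $2m$. Estimate it on half of the log. By Chebyshev's inequality, with probability $1-\delta/2$ the error is at most $\operatorname{poly}(d,\Gamma)/\sqrt{n\delta}$ uniformly over $\|\theta\|\le\Gamma$.

The empirical objective is a convex quadratic, so it can be minimized over this ball to accuracy $1/n$ in polynomial time. The ball contains the coefficients of $P$. The resulting $h_\theta$ therefore satisfies $\mathbb E\|h_\theta-s\|^2\le\operatorname{poly}(d,\Gamma)/\sqrt{n\delta}$, and the moment bound allows $\Lambda=\operatorname{poly}(d,\Gamma)$. Apply Theorem 4 to the other half of the log, with failure probability $\delta/2$. ∎

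## Appendix C: Lower Bounds

### C.1 Constructing the Noise

**Proof of Lemma 5.** Put $F=K\circ g$. We will write $F$ on $T$ as a sum of distribution functions of nonnegative densities, one for each nonempty set of arms.

**Step 1: Mixed derivatives of $F$.** The chain rule gives
$$\partial_JF=\sum_{\mathcal P}K^{(|\mathcal P|)}(g)\prod_{S\in\mathcal P}\partial_Sg,$$
where the sum is over all partitions of $J$. The one-block term is $\kappa(g)\partial_Jg$. By (a) and (b), the other terms total at most $\lambda_J\kappa(g)/4$ in absolute value. Thus $\frac14\lambda_J\kappa(g)\le\partial_JF\le\frac94\lambda_J\kappa(g)$ on $T$.

The set $T$ is convex, $\nabla g$ has positive entries on it, and $g(t\mathbf 1)=t$. Hence
$$\min_ju_j\le g(u)\le\max_ju_j\qquad(u\in T).\tag{7}$$
Since $|\kappa'|\le\kappa$, the ratio $\kappa(g(u))/\kappa(u_j)$ lies in $[1/e,e]$. It follows that
$$\tfrac1{11}\lambda_J\kappa(u_j)\le\partial_JF(u)\le7\lambda_J\kappa(u_j)\qquad(u\in T,\ j\in[k]).\tag{8}$$

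**Step 2: The components.** Let $T_J$ be the projection of $T$ onto $\mathbb R^J$. Call $f_J:\mathbb R^J\to[0,\infty)$ *admissible* if it vanishes outside $T_J$, is continuous and positive on $T_J$, and satisfies $f_J(u_J)\le7\lambda_J\kappa(u_j)$ for all $j\in J$. Such a function is integrable. Define
$$F_J(u)=\int_{t\le u_J}f_J(t)\,dt,$$
where inequalities between vectors are coordinatewise.

For $S\subseteq J$, we claim that on $T$ the derivative
$$\partial_SF_J(u)=\int_{t\le u_{J\setminus S}}f_J(u_S,t)\,dt\tag{9}$$
exists and is continuous. For $S=J$, the right side is $f_J(u_J)$, which is continuous. For $S\ne J$, the set of $t$ for which $(u_S,t)$ lies on the boundary of $T_J$ is null, so the right side is continuous by dominated convergence. Fubini's theorem then identifies these functions as successive partial derivatives, in any order. For $S\not\subseteq J$, we have $\partial_SF_J=0$.

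If $j\in S\subsetneq J$, each integration variable in (9) is confined to an interval of length $2r\le1$. Therefore
$$0\le\partial_SF_J(u)\le14\,r\lambda_J\kappa(u_j).\tag{10}$$

**Step 3: Downward induction.** Let $1\le m\le k$. Suppose that admissible $f_J$ have been chosen for all $|J|>m$, and that
$$G_m=F-\sum_{|J|>m}F_J$$
satisfies $\partial_JG_m=0$ on $T$ for all $|J|>m$. This is vacuous for $m=k$.

Fix $J$ with $|J|=m$. The continuous function $\partial_JG_m$ has zero derivative in each $u_l$ with $l\notin J$. The sections of $T$ at fixed $u_J$ are open and convex, so this function depends only on $u_J$. Define $f_J=\partial_JG_m$ on $T_J$, and zero elsewhere. By (8), (10) and (c), for every $j\in J$ and $u_J\in T_J$,
$$0<\Big(\frac1{11}-\frac{14}{160}\Big)\lambda_J\kappa(u_j)\le f_J(u_J)\le7\lambda_J\kappa(u_j).$$
Thus $f_J$ is admissible. Subtracting all the $F_J$ with $|J|=m$ cancels the mixed derivatives of order $m$ and does not change those of higher order. This completes the inductive step.

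At the end, $G_0$ has zero gradient on $T$ and is therefore constant. Letting $u=t\mathbf 1$ with $t\to-\infty$ shows that the constant is zero. Hence $F=\sum_JF_J$ on $T$. Letting $t\to+\infty$ gives $\sum_J\int f_J=1$.

**Step 4: The noise.** Draw a pair $(J,\eta_J)$ with density $f_J$. For $l\notin J$, set $\eta_l=\max_{j\in J}\eta_j-b_l$, where the constants $b_l\ge1$ will be chosen below. If $v\in T$, no arm outside $J$ attains $\max_j(v_j+\eta_j)$, and ties within $J$ have probability zero. By (9), the joint density of the index and the value at $(j,y)$ is
$$\sum_{J\ni j}\partial_jF_J(y\mathbf 1-v)=\partial_jF(y\mathbf 1-v)=\partial_jg(-v)\,\kappa\big(y+g(-v)\big).$$
This is the required product distribution, except for a shift of the value by $1$.

Taking $v=0$ shows that $\max_j\eta_j$ has density $\kappa$ and hence mean zero. When $b_l=1$, the coordinate $\eta_l$ is at most $1$ below this maximum, so $\mathbb E\eta_l\in[-1,0]$. The event $l\notin J$ has positive probability, so we can increase $b_l$ until $\mathbb E\eta_l=-1$.

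Finally, add $1$ to every coordinate. The noise is now centered, and the value has the stated distribution. Each coordinate is within a constant of a logistic variable, so it has exponential tails. ∎

We will use the noise $\sigma\eta/4$, with $\eta$ from Lemma 5. Put $u=-4Wx/\sigma$. Whenever $u\in T$, the variables $I$ and $Y$ are independent given $x$, with
$$\mathbb P(I=j\mid x)=\partial_jg(u),\qquad Y\sim\tfrac\sigma4\,(1-g(u)+Z).\tag{11}$$

**Lemma 10.** Let $\lambda=\min_j\lambda_{\{j\}}$, and suppose that $\|w_j\|\le\sigma$ for all $j$. Let $E$ be a set of contexts on which $\|u\|_\infty<r/2$, with $\mathbb P(x\notin E)\le\lambda/20$. Then this instance satisfies Assumption 1 with $\alpha=\lambda/4$.

*Proof.* Since $\sum_j\partial_jg=1$, condition (a) gives $\lambda\le2/k\le1$. Let $q_j=\mathbb P(I=j,\ x\in E)$. By (a) and (11), $q_j\ge19\lambda/40$. Hence $q_j\ge\lambda/4$ and $\mathbb P(x\notin E)\le2q_j/19$.

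On $E$, (7) gives $|g(u)|\le1/4$. Thus $|Y|\le\sigma$ whenever $|Z|\le5/2$, an event of probability $\tanh(5/4)>0.84$. Therefore
$$\mathbb P(|Y|\le\sigma\mid I=j)\ge\frac{0.84\,q_j}{q_j+2q_j/19}=0.76 .\qquad∎$$

### C.2 Affinely Dependent Slopes

**Proof of Theorem 6.** Choose $\omega\ne0$ with $\mathbf 1^\top\omega=0$ and $W^\top\omega=0$.

**Step 1: The direction $a$.** For $a\perp\mathbf 1$ near $\omega$, define the symmetric matrix
$$L=I_k-\frac{\mathbf 1\mathbf 1^\top}k-\frac{aa^\top}{a^\top a}+\frac{\omega\omega^\top}{\omega^\top a}.$$
It satisfies $L\mathbf 1=0$ and $La=\omega$. As $a\to\omega$, its off-diagonal entries tend to $-1/k$. We can therefore fix $a\perp\mathbf 1$ with distinct entries such that $\omega^\top a>0$ and $L_{jl}<0$ for all $j\ne l$.

For $|J|\ge3$, define $\zeta_J\in\mathbb R^k$ by
$$\zeta_{J,j}=\prod_{l\in J\setminus\{j\}}(a_j-a_l)^{-1}\quad(j\in J),\qquad \zeta_{J,j}=0\quad(j\notin J).$$
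These are the weights of a divided difference of order $|J|-1\ge2$, which annihilates affine functions. Hence $\zeta_J$ is orthogonal to both $\mathbf 1$ and $a$.

**Step 2: The polynomial $g$.** Set $\lambda_{\{j\}}=1/k$ and $\lambda_{\{j,l\}}=-ML_{jl}$, with $M$ large enough that (b) holds for pairs. The left side of (b) involves only proper subsets of $J$. We can thus choose the remaining $\lambda_J$ in order of increasing size so that (b) always holds. Define
$$g(u)=\frac{\mathbf 1^\top u}k-\frac M2\,u^\top Lu+\sum_{|J|\ge3}\lambda_J\,\frac{(\zeta_J^\top u)^{|J|}}{|J|!\,\prod_{j\in J}\zeta_{J,j}} .$$
Then $g(0)=0$ and $g(u+t\mathbf 1)=g(u)+t$. The term indexed by $J$ is homogeneous of degree $|J|$ and depends only on $u_J$. It follows that $\partial_Jg(0)=\lambda_J$ for all nonempty $J$. Moreover,
$$a^\top\nabla g(u)=-M\,\omega^\top u,\tag{12}$$
which vanishes on the column space of $W$.

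**Step 3: The second instance.** Choose $j,l$ with $w_j\ne w_l$. Since $\omega^\top a>0$, we can add a multiple of $\omega$ to $e_j-e_l$ to obtain a vector $b\perp a$. It satisfies $b\perp\mathbf 1$ and $W^\top b=w_j-w_l\ne0$. For $t>0$, set
$$W'=W+t\,ab^\top W\ne W,\qquad \widetilde g(u)=g\big(u-t(b^\top u)a\big).$$
Like $g$, the polynomial $\widetilde g$ vanishes at zero and commutes with shifts along $\mathbf 1$.

Each $\partial_J\widetilde g(u)$ is continuous in $(t,u)$, invariant under shifts of $u$ along $\mathbf 1$, and equal to $\lambda_J$ at $(0,0)$. Every point of $T$ is such a shift of a point with sup-norm less than $r$. For sufficiently small $t$ and $r$, both $g$ and $\widetilde g$ therefore satisfy (a)–(c). Fix such $t$ and $r$, which depend only on $W$.

Pair $W$ with the noise constructed from $g$, and $W'$ with the noise constructed from $\widetilde g$, each scaled by $\sigma/4$. Let $u=-4Wx/\sigma$ and $u'=-4W'x/\sigma$. Then $u'=u+t(b^\top u)a$ and $b^\top u'=b^\top u$. By (12),
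$$\widetilde g(u')=g(u),\qquad \nabla\widetilde g(u')=\nabla g(u)-t\,b\,\big(a^\top\nabla g(u)\big)=\nabla g(u).$$
Choose $c_W$ so that $\|u\|_\infty$ and $\|u'\|_\infty$ are below $r/2$ whenever $\|x\|\le c_W\sigma$. Part 1 now follows from (11).

**Step 4: Gaussian covariates.** If $c_W\sigma\ge2\sqrt d$, Gaussian concentration gives
$$\tau:=\mathbb P(\|x\|>c_W\sigma)\le\exp(-c_W^2\sigma^2/8).$$
For sufficiently large $\sigma_0$, Lemma 10 applies to both instances and gives $\alpha=1/(4k)$.

By Part 1, the two logs of size $n$ are within $n\tau$ in total variation. An estimator as in Part 2 forces this distance to be at least $1/3$, since its success events on the two instances are disjoint. Hence $n\ge1/(3\tau)$. ∎

### C.3 Tightness of the Rate

**Proof of Theorem 7.** Let $q=4\alpha\le1/8$ and $\ell(u)=u_1+u_2-2u_3$. For $t\in[0,1]$, define
$$g_t(u)=u_3+q\Big[\ell(u)-\frac{18}{1+t}(u_1-u_2)^2-4\ell(u)^2-30\ell(u)^3\Big].$$

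**Step 1: Realizing $g_t$.** The polynomial $g_t$ vanishes at zero and commutes with shifts along $\mathbf 1$. Its mixed derivatives at zero, and our choices of $\lambda_J$, are as follows.

| $J$ | $\{1\},\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\},\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|
| $\partial_Jg_t(0)$ | $q$ | $1-2q$ | $(\frac{36}{1+t}-8)q$ | $16q$ | $360q$ |
| $\lambda_J$ | $q$ | $1$ | $16q$ | $16q$ | $360q$ |

Every ratio $\partial_Jg_t(0)/\lambda_J$ lies in $[5/8,7/4]$. On $T$, each $\partial_Jg_t$ differs from its value at zero by at most $Cqr$. Hence (a) and (c) hold for a universal $r>0$.

For a pair, the left side of (b) is at most $4q=\lambda_J/4$. For the triple, it is $64q+136q^2\le81q\le\lambda_J/4$. Thus Lemma 5 applies to every $g_t$.

**Step 2: The instances.** Pair the noise from $g_t$, scaled by $\sigma/4$, with
$$W_t=\gamma\begin{pmatrix}1+t&1\\-(1+t)&1\\0&-1\end{pmatrix}.$$
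The rows have norm at most $\sqrt5\gamma\le\sigma$. For $v\perp\mathbf 1$,
$$\|W_t^\top v\|^2\ge\gamma^2\big[(v_1-v_2)^2+4v_3^2\big]\ge\gamma^2\big[\tfrac12(v_1-v_2)^2+\tfrac32v_3^2\big]=\gamma^2\|v\|^2 .$$
Hence $\gamma(W_t)\ge\gamma$.

Put $\theta=\gamma/\sigma$ and $E=\{x:\|x\|<r/(20\theta)\}$. On $E$, the vector $u=-4W_tx/\sigma$ satisfies $\|u\|_\infty<r/2$. If the constant $C$ in the theorem is at least $3200/r^2$, then
$$\tau:=\mathbb P(x\notin E)=e^{-r^2/(800\theta^2)}\le\Big(\frac{\alpha\epsilon}\sigma\Big)^4\le\min\Big\{\frac q{20},\ \frac{\alpha^2\gamma^2\epsilon^2}{\sigma^4}\Big\}.$$
By Lemma 10, every one of these instances satisfies Assumption 1.

**Step 3: Comparing the logs.** We have
$$u_3=4\theta x_2,\qquad \ell(u)=-16\theta x_2,\qquad \frac{u_1-u_2}{1+t}=-8\theta x_1 .$$
None of these quantities depends on $t$, so neither does $\nabla g_t(u)$. The value $-g_t(u)$ depends on $t$ only through the term $1152\,q(1+t)\theta^2x_1^2$.

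Compare the instances with parameters $0$ and $t=3\epsilon/\gamma\le1$. For $x\in E$, (11) shows that their conditional distributions differ only by a shift of $4Y/\sigma$ by $1152\,qt\theta^2x_1^2$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A logistic distribution and its shift by $\Delta$ satisfy
$$H^2\le\Delta^2\int\big((\sqrt\kappa)'\big)^2\le\Delta^2/4 .$$
Since $qt\theta^2=12\alpha\gamma\epsilon/\sigma^2$ and $\mathbb Ex_1^4=3$, the distributions $P_0,P_t$ of a single record satisfy
$$H^2(P_0,P_t)\le\tfrac34\,(1152\,qt\theta^2)^2+2\tau\le C\,\frac{\alpha^2\gamma^2\epsilon^2}{\sigma^4}.$$

Finally, $\|W_t-W_0\|\ge3\epsilon$, so the success events of an estimator on the two instances are disjoint. Therefore
$$\frac19\le\operatorname{TV}(P_0^{\otimes n},P_t^{\otimes n})^2\le n\,H^2(P_0,P_t),$$
which gives the stated bound on $n$. ∎
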